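# How Long Must a Bloom Signature Be? Tight Thresholds for Most Expressive Link Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bloom signature hashes the neighborhood of a node into $n$ bits. Zhang et al. showed that these signatures increase the expressive power of message-passing neural networks (MPNNs). We determine, up to constant factors, the length at which they give the greatest possible power. We assume fully random hashing, networks of unrestricted size, and connected $N$-node graphs without attributes and with degrees at most $d$, where $7\le d<N$.

With one hash function, the worst-case threshold for identifying a queried link and its graph up to isomorphism is

$$\max\Big\{N^{1/3},\ \ dN^{1/6},\ \ d\min\{(Nd)^{1/8},N^{1/5}\},\ \ d(Nd^2)^{1/12}\Big\}.$$

It has five regimes and reaches $N^{5/4}$ on dense graphs, which is polynomially longer than an adjacency row. Asymptotically below it, no MPNN can even count triangles exactly. Identifying all links from one draw of the hash has the larger threshold $\max\{(Nd)^{1/2},d(Nd)^{1/4}\}$. We also find both thresholds for every fixed number of hash functions. Among all signatures formed by OR-ing independent, identically distributed node codewords, the optimal length is $\Theta(d\log N)$.

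## 1 Introduction

Link prediction needs representations of node pairs. The ideal is a *most expressive structural representation*, under which two pairs agree exactly when an automorphism maps one to the other [3]. Standard MPNNs fall short of it. They are bounded by the 1-dimensional Weisfeiler–Lehman (1-WL) test [5], and they embed each endpoint without reference to the other. Labeling tricks restore this dependence, but rerun the network for every link [4].

Hashing avoids that cost [1, 2]. Zhang, Yin, Wei, Li and Shrivastava [1] give every node a random position in an $n$-bit array. The Bloom signature of a node marks the positions of its neighbors, and both message passing and the link predictor may read it. They show that this model is stronger than 1-WL, assuming exact recovery of common neighbors, and argue that it separates a pair of graphs on which 3-WL fails. Their argument also asserts that the model can attain the most expressive link representation. It does not say how large $n$ must be.

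Since compactness is the purpose of a signature, the length matters. If $n\gg N^2$, the hash is injective with high probability, and the usual universality argument for unique identifiers applies [6]. Shorter signatures have collisions, and message passing can repair some of them. The challenge is to decide which ones, on every graph.

We solve this problem. For a single link, the answer is governed by three ways of exchanging short cycles without changing the number of nodes:

$$6=3+3,\qquad 3+5=4+4,\qquad 4+4+4=3+3+3+3. \tag{1}$$

Each exchange gives a lower bound, and each is the strongest in some range of degrees. The main work is to prove that no graph has a worse obstruction.

Our contributions, for connected unattributed graphs, fully random hashing and networks of unrestricted size, are the following.

- We find the threshold length for identifying a queried link, for every degree bound $d\ge7$ and every fixed number of hash functions. Exact triangle counting has the same threshold (Theorem 3.1).
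- We find the threshold for identifying all links simultaneously, which is what a most expressive structural representation requires (Theorem 3.2).
- We show how far a redesign can help. The best distribution of independent node codewords needs $\Theta(d\log N)$ bits (Theorem 3.3).

## 2 Preliminaries and Related Work

**Notations.** Let $\mathcal G(N,d)$ be the class of connected simple graphs with exactly $N$ nodes, degrees at most $d$, and no attributes. Throughout, $7\le d<N$ and $N\to\infty$, and both $d$ and $n$ may depend on $N$. A graph has node set $V$ and adjacency matrix $A$. We write $\mathcal N(u)$ for the set of neighbors of $u$, put $\mathcal N(S)=\bigcup_{u\in S}\mathcal N(u)$, and let

$$D(u,v)=\mathcal N(u)\,\triangle\,\mathcal N(v).$$

A *link* is any ordered pair of distinct nodes, adjacent or not.

**Signatures.** In an *OR-signature*, the nodes draw independent codewords $c(w)\subseteq[n]$ from one distribution, which may depend on $N,d,n$. The signature of $u$ is

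$$s_u=\bigcup_{w\in\mathcal N(u)}c(w).$$

In a *$j$-hash Bloom signature*, $c(w)$ is the set of values of $j$ independent uniform draws from $[n]$. The signature of [1] has $j=1$. We keep $j$ fixed, and implied constants may depend on it.

**Message Passing with Signatures.** A *model* starts from constant node states and computes

$$h_v^{(l)}=\sigma^{(l)}\Big(h_v^{(l-1)},\{\!\{(h_w^{(l-1)},s_w,s_v):w\in\mathcal N(v)\}\!\}\Big).$$

Its output on $(u,v)$ is a function of $(h_u,h_v,s_u,s_v)$, where $h$ is the final state. The depth and all functions are arbitrary and may depend on $N,d,n$. This covers the framework of [1], including every overlap estimate computed from two signatures. Multi-hop signatures are treated in Remark A.9.

**Definition 2.1.** A model is *correct* on $(G,u,v)$ if it outputs the isomorphism type of $G$ with $u,v$ marked.

- It *identifies each link* if it is correct with probability $1-o(1)$, uniformly over $G\in\mathcal G(N,d)$ and links $(u,v)$.
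- It *identifies all links* if, uniformly over $G\in\mathcal G(N,d)$, with probability $1-o(1)$ it is correct on every link of $G$ at once.

A model that identifies all links gives a most expressive structural representation with high probability.

**Equitable Partitions.** A partition of $V$ into *cells* is *equitable* if every node of a cell $X$ has the same number $b(X,Y)$ of neighbors in each cell $Y$. When signatures are present, we also require them to be constant on cells. The *quotient* records the cell sizes, their signatures and the numbers $b(X,Y)$. The *stable partition* is the equitable partition obtained by running 1-WL from the signatures. We use the following standard fact (proof in Appx. A.1).

**Lemma 2.2.** (i) For any equitable partition, the output of a model on $(u,v)$ depends only on the quotient and the cells of $u,v$.

(ii) On $\mathcal G(N,d)$, every function of the stable quotient and the stable cells of $u,v$ is computed by a model with $2N+1$ layers.

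**Random Features and Link Expressiveness.** Random node features strengthen MPNNs [7]. Abboud et al. [6] prove universality by making all features distinct. Lachi et al. [9] compare the expressiveness of link models with structural features.

The closest lower bound we know is due to Nerem et al. [8]. They show that no fixed budget of random node colors matches 2-WL (3-WL in the numbering of [1]) across graph sizes. Their construction also attaches either a hexagon or two triangles, and the small gadget in Appx. A.5 rests on the same idea. Our degree-dependent bounds come from a different effect, the masking of one node by the OR of many others.

**Color Refinement and Near-Twins.** Arvind et al. [10] and Kiefer et al. [11] characterize the graphs identified by 1-WL. We borrow from them the ideas of grouping cells that interact nontrivially and of complementing edges between cells. Gajarský et al. [12] obtain a bounded-degree graph by such complementation when near-equality of neighborhoods is an equivalence relation with few classes. Lemma A.3 adapts their double counting to arbitrary graphs.

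## 3 Signature Length for Most Expressive Link Representations

### 3.1 How Signatures Hide Structure

We first explain the exponents informally, for $j=1$. Join about $d$ short cycles completely to about $d$ hubs, and take about $N/d$ such groups. A cycle node hashes to a position already occupied by a hub with probability $p\approx d/n$. If this happens to every node of a cycle, all its nodes have the same signature. The hidden cycles of a group then merge into one 2-regular cell, and message passing cannot see how that cell splits into cycles.

An exchange in (1) becomes ambiguous when both of its sides are likely to be hidden somewhere.

- For $6=3+3$, this requires $Np^6\gg1$.
- For $3+5=4+4$, it requires $Ndp^8\gg1$. It also requires $Np^5\gg1$, since otherwise there is no hidden pentagon.
- For $4+4+4=3+3+3+3$, it requires $Nd^2p^{12}\gg1$.

One of these holds when $p\gg1/\theta$, where

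$$\theta=\max\Big\{N^{1/6},\ \min\{(Nd)^{1/8},N^{1/5}\},\ (Nd^2)^{1/12}\Big\}. \tag{2}$$

For small $d$, it is cheaper for nodes to collide in pairs. This costs a factor $n^{-1/2}$ per node instead of $d/n$.

### 3.2 Identifying a Queried Link

**Theorem 3.1.** Fix $j\ge1$, use $j$-hash Bloom signatures on $\mathcal G(N,d)$ with $7\le d<N$, and put

$$n_{\rm each}=\max\{\theta^{2/j},\ d\,\theta^{1/j}\}.$$

(a) If $n/n_{\rm each}\to\infty$, some model identifies each link.

(b) If $n/n_{\rm each}\to0$, then for every model there are a graph $G\in\mathcal G(N,d)$ and a link on which the model outputs the number of triangles of $G$ with probability $o(1)$.

The 3-WL test determines the number of triangles. Reproducing its output on every graph therefore takes the same signature length as complete identification. This is consistent with separating particular pairs on which 3-WL fails, as in [1].

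For part (a), we must handle cells of unbounded size and dense connections between them. We complement some of these connections by a rule that depends only on the quotient. The remaining edges lie in a bounded-degree graph that depends only on $G$. The first property lets the model use the rule. The second lets us count the possible hidden pieces before drawing the hash. The proof is in Appx. A.1–A.4, and part (b) is proved in Appx. A.5.

### 3.3 Identifying All Links at Once

Just above $n_{\rm each}$, the graph is recovered, but a few links may still be confused.

**Theorem 3.2.** In the setting of Theorem 3.1, put

$$n_{\rm all}=\max\{(Nd)^{1/(2j)},\ d\,(Nd)^{1/(4j)}\}.$$

(a) If $n/n_{\rm all}\to\infty$, some model identifies all links.

(b) If $n/n_{\rm all}\to0$, there is a graph in $\mathcal G(N,d)$ in which, with probability $1-o(1)$, some edge and some non-edge receive the same output from every model.

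The two parts are proved in Appx. A.4 and A.5.

### 3.4 The Limit of Redesigning the Signature

More hash functions lower both thresholds. One could also use nonuniform positions, sampling, or correlated bits within a codeword. The next theorem covers all of these choices.

**Theorem 3.3.** Consider $\mathcal G(N,d)$ with $7\le d<N$.

(a) If $n\ge12d\ln N$, some OR-signature and some model identify all links.

(b) If $n=o(d\log N)$, the conclusion of Theorem 3.1(b) holds for every OR-signature.

Part (a) is the familiar Bloom filter, or superimposed code, argument [13, 14]. Part (b) shows that arbitrary message passing cannot improve on its order of magnitude. Both are proved in Appx. A.6.

## 4 Evaluation

We evaluate the formulas above to answer two questions. No experiments are involved.

- When can the signature of [1] be both fully expressive and shorter than an adjacency row?
- How much is lost by using one hash function?

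### 4.1 Dependence on the Degree

Table 1 lists the regimes for $j=1$. We have $n_{\rm each}=o(N)$ exactly when $d=o(N^{11/14})$, and $n_{\rm all}=o(N)$ exactly when $d=o(N^{3/5})$.

**Table 1: Threshold lengths with one hash function.**

| Degree bound | Each link | All links |
|---|---|---|
| $d\le N^{1/6}$ | $N^{1/3}$ | $(Nd)^{1/2}$ |
| $N^{1/6}\le d\le N^{1/3}$ | $dN^{1/6}$ | $(Nd)^{1/2}$ |
| $N^{1/3}\le d\le N^{3/5}$ | $d^{9/8}N^{1/8}$ | $d^{5/4}N^{1/4}$ |
| $N^{3/5}\le d\le N^{7/10}$ | $dN^{1/5}$ | $d^{5/4}N^{1/4}$ |
| $N^{7/10}\le d<N$ | $d^{7/6}N^{1/12}$ | $d^{5/4}N^{1/4}$ |

### 4.2 Dependence on the Hashing Scheme

Table 2 shows the two extremes of density. One hash function always needs polynomially fewer bits than the $N^2$ required for injectivity. However, every fixed number of hash functions is polynomially worse than the best OR-signature.

**Table 2: Threshold lengths for different signatures.**

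| Signature | Each link, $d=O(1)$ | All links, $d=O(1)$ | Each link, $d=\Theta(N)$ | All links, $d=\Theta(N)$ |
|---|---|---|---|---|
| One hash | $N^{1/3}$ | $N^{1/2}$ | $N^{5/4}$ | $N^{3/2}$ |
| $j$ hashes | $N^{1/(3j)}$ | $N^{1/(2j)}$ | $N^{1+1/(4j)}$ | $N^{1+1/(2j)}$ |
| Best OR-signature | $\log N$ | $\log N$ | $N\log N$ | $N\log N$ |

## 5 Conclusion

With fully random hashing and unrestricted networks, Bloom signatures can make message passing complete on connected graphs, and we have determined the worst-case length this takes. For a queried link, the three cycle exchanges in (1) are the worst obstructions. For all links, the worst obstruction is a pair of interchangeable edges. A better codeword distribution reduces the length to $\Theta(d\log N)$, and no distribution reduces it further.

## A Deferred Proofs

### A.1 Quotients, Clusters and Masking

*Proof of Lemma 2.2.* Part (i) follows by induction on the layers.

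For (ii), let $\chi_0(v)=s_v$ and $\chi_{l+1}(v)=(\chi_l(v),\{\!\{\chi_l(w):w\in\mathcal N(v)\}\!\})$. The partition is stable after $N-1$ rounds. Thus $\chi_N(w)$ gives the name $\chi_{N-1}(w)$ of the cell of $w$, its signature, and its number of neighbors in each named cell. By connectivity, $\chi_{2N}(u)$ determines the set $\{\chi_N(w):w\in V\}$. The cell sizes then follow from $|X|b(X,Y)=|Y|b(Y,X)$ and $\sum_X|X|=N$.

One layer copies $s_v$ into the state of $v$, and $2N$ injective layers compute $\chi_{2N}$. Only finitely many inputs occur, so sum aggregation and multilayer perceptrons suffice [5]. ∎

Until the end of Appx. A.4, fix $G\in\mathcal G(N,d)$ with $N\ge72$ and use $j$-hash signatures. Cells are those of the stable partition unless stated otherwise. Put

$$q=\big(d/n+n^{-1/2}\big)^j,\qquad R=11,\qquad \rho=5R,\qquad L=10\rho+4.$$

Cells $X,Y$, possibly equal, are *mixed* if $0<b(X,Y)<|Y|$. This relation is symmetric, and it forces $|X|,|Y|\ge2$. Form the graph on cells whose edges and loops are the mixed pairs. A *cluster* is the union of the cells in a component that has at least one edge or loop.

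A node $w$ is *masked in* a set $W$ if

$$c(w)\subseteq\bigcup_{w'\in W\setminus\{w\}}c(w').$$

We use three facts.

**(F1)** If $u,v$ share a cell in a cluster $K$, then $D(u,v)\subseteq K$. If they share a cell outside all clusters, then $D(u,v)=\emptyset$. This is immediate from the definition.

**(F2)** If $X,Y$ are mixed and $y,y'\in Y$, then $y,y'\in D(u,v)$ for some $u,v\in X$. Indeed, $\mathcal N(y)\cap X$ and $\mathcal N(y')\cap X$ have the same size, strictly between $0$ and $|X|$. If the sets are equal, take $u$ inside and $v$ outside. Otherwise take $u$ only in the first and $v$ only in the second.

**(F3)** If $s_u=s_v$, every node of $D(u,v)$ is masked in $\mathcal N(u)\cup\mathcal N(v)$. By (F2), every node of a cluster $K$ is therefore masked in $\mathcal N(K)$.

**Lemma A.1.** For fixed sets $T,W$ with $|T|=t\le12$ and $|W|=O(d)$, all nodes of $T$ are masked in $W$ with probability $O(q^t)$.

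*Proof.* Condition on the draws outside $T$. Group the $jt$ draws of $T$ into blocks of equal values. There are $O(1)$ possible groupings. A block of size one must hit a value drawn by $W\setminus T$, which has probability $O(d/n)$. A block of size $m\ge2$ is constant with probability $n^{1-m}\le n^{-m/2}$. These necessary conditions are independent across blocks. Multiply them and sum over the groupings. ∎

Call a cell an *anchor* if any two of its nodes have a common neighbor.

**Lemma A.2.** With probability $1-O(N^2q^{12})$, the following event $\mathcal E$ holds:

1. $|D(u,v)|\le R$ whenever $u,v$ share a cell;
2. every cluster has at most six cells;
3. every cluster contains an anchor.

*Proof.* For (1), fix twelve nodes in each set $D(u,v)$ of size at least twelve. Apply (F3), Lemma A.1 and a union bound.

Suppose (1) holds and a cluster has at least seven cells. Walking around a seven-cell subtree gives cells $X_0,\dots,X_{12}=X_0$, with consecutive cells mixed. Choose any two-element set $e_{12}\subseteq X_{12}$. Working backwards with (F2), choose two-element sets $e_i\subseteq X_i$ with

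$$e_{i+1}\subseteq D(e_i),\qquad |D(e_i)|\le R\qquad(0\le i\le11).$$

The graph $G$ has only $O(N^2)$ sequences of pairs satisfying these two conditions. The set $e_1\cup\dots\cup e_{12}$ has at least twelve nodes, all masked in $\mathcal N(e_0\cup\dots\cup e_{11})$. Lemma A.1 bounds the total probability by $O(N^2q^{12})$.

Now suppose (1) and (2) hold, and let $K$ be a cluster. If $K\ne V$, some edge leaves $K$. The two cells it joins are not mixed, so they are completely joined, and the one in $K$ is an anchor. If some node of $K$ has degree greater than $R$, its cell is an anchor by (1).

In the remaining case, $K=V$ and all degrees are at most $11$. There are at most six signatures, which together contain at most $66j$ positions. Every codeword lies in some signature. The $72j$ draws of 72 fixed nodes therefore take at most $66j$ values. This has probability $O(n^{-6j})=O(q^{12})$. ∎

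### A.2 Reducing Clusters to a Fixed Bounded-Degree Graph

Call $x'$ a *near-twin* of $x$ if $|D(x,x')|\le\rho$. Write $x\to y$ if

- $x$ has at least $2\rho+1$ near-twins, and
- at least $4\rho+2$ near-twins $y'$ of $y$ satisfy $A_{xy'}\ne A_{xy}$.

Let $F^*$ be the graph on $V$ that joins distinct $x,y$ when both $x\to y$ and $y\to x$. It does not depend on the hash.

**Lemma A.3.** The maximum degree of $F^*$ is at most $2\rho$.

*Proof.* Suppose $x\to y_k$ for distinct $y_1,\dots,y_t$, where $t=2\rho+1$. Greedily choose near-twins $y_k'$ of $y_k$ with $x\in D(y_k,y_k')$, so that all $2t$ nodes $y_k,y_k'$ are distinct. Also choose distinct near-twins $x_1,\dots,x_t$ of $x$.

The set $D(x,x_i)$ meets at most $\rho$ of the pairs $\{y_k,y_k'\}$. For every other pair, $x_i\in D(y_k,y_k')$. Hence

$$t(\rho+1)\le\sum_{k=1}^t|D(y_k,y_k')|\le t\rho,$$

a contradiction. ∎

Let $\bar A_X$ be the average of the rows of $A$ indexed by a cell $X$. Its entry at a node of $Y$ is $b(Y,X)/|X|$. Let $X^+$ be the union of the cells $X'$ with $\|\bar A_X-\bar A_{X'}\|_1\le3R$. On $\mathcal E$, each row is within $\ell_1$-distance $R$ of its cell average. So for $x\in X$,

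$$\{x':|D(x,x')|\le R\}\ \subseteq\ X^+\ \subseteq\ \{x':|D(x,x')|\le\rho\}. \tag{3}$$

A cluster is *crowded* if $|X^+|\ge L$ for each of its cells $X$. Let $\varphi(X,Y)$ be the majority value of $A$ on $X^+\times Y^+$, with ties resolved to $0$. For a crowded cluster $K$, the *flipped graph* $F_K$ on $K$ joins distinct $x\in X$ and $y\in Y$ when $A_{xy}\ne\varphi(X,Y)$.

The quotient determines the clusters, which of them are crowded, and $\varphi$. The cells of $K$ are equitable for $F_K$, with neighbor counts that the quotient also determines.

If $X\ne Y$ are mixed, each node of $X$ has both a neighbor and a non-neighbor in $Y$, and hence has an $F_K$-neighbor there. Every component of $F_K$ therefore meets every cell of $K$. On $\mathcal E$, every node of $K$ is within $F_K$-distance five of every cell of $K$.

**Lemma A.4.** On $\mathcal E$, every flipped graph $F_K$ is a subgraph of $F^*$.

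*Proof.* Let $xy$ be an edge of $F_K$, with $x\in X$ and $y\in Y$. By averaging, some $x'\in X^+$ has $A_{x'y'}=\varphi(X,Y)$ for at least $L/2$ nodes $y'\in Y^+$. By (3), the rows of $x$ and $x'$ differ in at most $\rho$ places. So at least $L/2-\rho=4\rho+2$ nodes $y'\in Y^+$ satisfy

$$A_{xy'}=\varphi(X,Y)\ne A_{xy}.$$

These nodes are near-twins of $y$, and $X^+$ supplies at least $L$ near-twins of $x$. Thus $x\to y$. By symmetry, $y\to x$. ∎

### A.3 Counting Hidden Pieces

**Lemma A.5.** The probability that $\mathcal E$ holds together with each event below is bounded as stated.

(a) Some uncrowded cluster has at least $t$ nodes, where $t\le6$: probability $O(Nq^t)$.

(b) Some flipped graph has $r$ components with at least $t$ nodes each, where $rt\le12$: probability $O(Nd^{r-1}q^{rt})$.

(c) A fixed node $u$ lies in a crowded cluster or in a cluster with at most five nodes: probability $O(q+dq^4)$.

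*Proof.* In each case we list candidates using only $G$, and then apply Lemma A.1.

(a) The cluster has a cell $X$ with $|X^+|<L$. By (3), $X$ lies in a set $\{x':|D(x,x')|\le R\}$ of size less than $L$. There are $O(N)$ candidates for $X$.

If $X$ is the whole cluster, it is mixed with itself, and we stop. Otherwise add cells one at a time, each mixed with an earlier one, until at least two cells and at least $t$ nodes are chosen. At most three cells are needed. By (F2), each new cell lies in a union of sets $D(u,v)$ of size at most $R$, with $u,v$ in an earlier cell. It therefore has bounded size and $O(1)$ candidates.

In both cases the chosen set $S$ has bounded size and $O(N)$ candidates. Every chosen cell is mixed with a chosen cell, so all nodes of $S$ are masked in $\mathcal N(S)$. Apply Lemma A.1 to $t$ of them.

(b) Define

$$M(x)=\{x':|D(x,x')|\le R,\ \mathcal N(x)\cap\mathcal N(x')\ne\emptyset\}.$$

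Fix any $\min\{\deg x,R+1\}$ neighbors of $x$. Every member of $M(x)$ is adjacent to one of them, so $|M(x)|\le(R+1)d$. Let $B(S)$ be the set of nodes within $F^*$-distance five of $S$, and put

$$W(x)=B(M(x))\cup\mathcal N(B(\{x\})).$$

By Lemma A.3, $|W(x)|=O(d)$.

Let $X$ be an anchor of a crowded cluster $K$, and let $x\in X$. Then $X\subseteq M(x)$, so Lemma A.4 gives $K\subseteq B(M(x))$. Also $B(\{x\})$ meets every cell of $K$, so (F1) gives $\mathcal N(K)\subseteq K\cup\mathcal N(B(\{x\}))$. By (F3),

$$\text{every node of $K$ is masked in $W(x)$.} \tag{4}$$

In the $i$th of the $r$ components, choose $x_i\in X$ and a connected set $T_i\ni x_i$ of $t$ nodes. There are $N$ candidates for $x_1$ and $O(d)$ for each later $x_i\in M(x_1)$. Given $x_i$, there are $O(1)$ candidates for $T_i$, since it is connected in $F^*$. Apply Lemma A.1 to the $rt$ nodes of $\bigcup_iT_i$ and the set $W(x_1)$.

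(c) If the cluster of $u$ is crowded, its anchor meets $B(\{u\})$. By (4), $u$ is masked in the fixed set $\bigcup_{x\in B(\{u\})}W(x)$. This has probability $O(q)$.

If the cluster is a single uncrowded cell, it lies in the fixed set $S=\{x':|D(u,x')|\le R\}$, and $|S|<L$. Then $u$ is masked in $\mathcal N(S)$, again with probability $O(q)$.

Otherwise the cluster has two cells and at most five nodes. Distinct mixed cells cannot have coprime sizes, because $|X|b(X,Y)=|Y|b(Y,X)$. The cluster thus consists of an anchor $\{x,x'\}$ and a cell $\{y,y'\}\subseteq D(x,x')$, joined by a perfect matching.

If the cell of $u$ is an anchor, take $x=u$. If not, then $\deg u\le R$, and we take $x$ adjacent to $u$. There are $O(1)$ candidates for $x$, then $O(d)$ for $x'\in M(x)$, and $O(1)$ for $\{y,y'\}$. For each candidate, all four nodes are masked in their joint neighborhood with probability $O(q^4)$. ∎

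### A.4 Reconstruction and the Upper Bounds

We use one of two rules for a flipped graph.

- **Rule A:** all components have at most five nodes, and at most one has more than three.
- **Rule B:** all components have at most four nodes, and at most two have four.

Fix a rule. Call a graph with an equitable partition *good* if its uncrowded clusters have at most five nodes and its flipped graphs obey the rule.

**Lemma A.6.** Two good graphs with the same quotient have a cell-preserving isomorphism.

*Proof.* First, a graph on at most five nodes is determined by an equitable quotient, up to cell-preserving isomorphism. Each cell induces a regular graph, and regular graphs on at most five nodes are determined by their order and degree. Distinct mixed cells must both have size two. There is at most one such pair, and its two possible matchings are exchanged by swapping the nodes of one cell. This handles the uncrowded clusters.

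Now consider the two flipped graphs on a crowded cluster $K$. They have the same quotient.

Suppose $K$ is one cell and the flipped degree is two. Under Rule A, each graph consists of triangles and at most one cycle of length four or five. Under Rule B, it consists of triangles and zero, one or two 4-cycles. Under either rule, $|K|\bmod3$ determines the cycles that are not triangles. So the graphs are isomorphic.

In every other case, we claim that all components of both graphs have the same size. Counting edges between mixed cells inside a component $C$ shows that

$$|C\cap X|/|C|=|X|/|K|\qquad\text{for every cell }X\subseteq K. \tag{5}$$

Suppose two components have sizes $t<t'\le5$. If $t\le2$, every degree in the smaller component is $t-1$. That component meets every cell, so all degrees in both graphs are $t-1$. This forces $t'=t$, a contradiction.

If $t\ge3$, then $t$ and $t'$ are coprime, and (5) forces $K$ to be one cell. Connected regular graphs of the same degree, with orders $(3,4)$, $(3,5)$ or $(4,5)$, have degree two. That is the case already treated, so the claim holds.

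By (5), all components now have the same quotient. They are isomorphic by the first paragraph, and the two graphs have equally many of them.

Undoing the flips gives a cell-preserving isomorphism on each cluster. These maps combine, because every pair of cells not contained in one cluster is completely joined or has no edges. ∎

*Proof of Theorem 3.1(a).* The hypothesis gives $q\theta\to0$. Put

$$\theta_A=\max\{N^{1/6},(Nd)^{1/8}\},\qquad \theta_B=\max\{N^{1/5},(Nd^2)^{1/12}\}.$$

Since $N^{1/6}\le N^{1/5}$ and $(Nd^2)^{1/12}\le(Nd)^{1/8}$, equation (2) gives $\theta=\min\{\theta_A,\theta_B\}$. Use Rule A if $\theta=\theta_A$, and Rule B otherwise. By Lemmas A.2 and A.5, the probability that $\mathcal E$ fails or $G$ is not good is

$$O(N^2q^{12}+Nq^6)+\begin{cases}O(Ndq^8)&\text{under Rule A},\\ O(Nq^5+Nd^2q^{12})&\text{under Rule B}.\end{cases}$$

This is $o(1)$. Moreover $\theta\ge(Nd^2)^{1/12}\ge d^{1/4}$, so $q+dq^4\to0$. By Lemma A.5(c), the queried nodes $u,v$ lie outside all clusters with probability $1-o(1)$.

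Using Lemma 2.2(ii), the model selects a good graph with the observed quotient, if there is one. It marks distinct nodes in the cells of $u$ and $v$, and outputs the resulting isomorphism type. On the events above, Lemma A.6 shows that the graph is correct. By (F1), permuting a cell outside all clusters is an automorphism, so the marks are also correct up to isomorphism. ∎

*Proof of Theorem 3.2(a).* Now $Ndq^4\to0$. By Lemmas A.2 and A.5, the following hold with probability $1-o(1)$:

- every uncrowded cluster has at most three nodes;
- every component of a flipped graph has at most three nodes;
- every flipped graph has at most one component with more than one node.

A cluster with at most three nodes is a single cell inducing a regular graph of positive degree, so it is a clique. A larger cluster is crowded, and its flipped graph has an isolated node. It is therefore one cell with an empty flipped graph. Since this cell is mixed with itself, it is again a clique.

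Thus every cell is a clique or an independent set, and distinct cells are never mixed. The quotient determines $G$, and every cell-preserving permutation is an automorphism. Lemma 2.2(ii) gives a model that is correct on all links. ∎

### A.5 The Lower Bounds

We may assume $d=o(N)$. Otherwise replace $d$ by $\min\{d,\lfloor N/t\rfloor\}$, where $t\to\infty$ sufficiently slowly. This shrinks the graph class and lowers each threshold, including $d\log N$, by a factor of at most $O(t^2)$.

All our graphs consist of $g$ disjoint *groups* and a path on the remaining nodes. A group has an independent set $Z$ of *hubs*, completely joined to a graph called its *body*. The $i$th path node is joined to one hub of group $i$. For triangle counting, the queried link consists of the first two path nodes.

**Lemma A.7.** Suppose each group has one of the same two types, whose triangle counts differ. Suppose each group has an *observation*, a function of its type and codewords, such that:

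1. the observations and the path codewords determine the output of every model on the queried link;
2. the laws of the observation under the two types both dominate one measure of mass $\omega$.

Then, for every model, some assignment of types makes the probability of a correct triangle count at most $(g\omega)^{-1/2}$.

*Proof.* Choose the types independently and uniformly. Write the two laws as $\omega Q+(1-\omega)Q_0$ and $\omega Q+(1-\omega)Q_1$. We may sample them by *erasing* each group independently with probability $\omega$, and drawing its observation from $Q$ in that case.

Reveal all observations, the path codewords, the set of $m$ erased groups, and the types of the other groups. The erased types remain independent and uniform. The triangle count is then a known number plus a nonzero multiple of a $\mathrm{Bin}(m,1/2)$ variable. Any guess succeeds with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$. Since $m\sim\mathrm{Bin}(g,\omega)$,

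$$\mathbb E\,(m+1)^{-1/2}\le\big(\mathbb E\,(m+1)^{-1}\big)^{1/2}\le(g\omega)^{-1/2}.$$

Some assignment of types does no better than this average. ∎

The next lemma holds for every OR-signature. Let $\kappa$ be the probability that two independent codewords are equal. For a hub set $Z$, let $c(Z)=\bigcup_{z\in Z}c(z)$. Let $p$ be the probability, given the hub codewords, that a fresh codeword lies in $c(Z)$. We say that *$k$ hubs cover at rate $p_0$* if $\Pr[p\ge p_0]\ge1/2$ when $|Z|=k$.

**Lemma A.8.** For every model, there are a graph in $\mathcal G(N,d)$ and a link on which the triangle count is correct with probability $O(\Lambda^{-1/2})$, in each of these cases.

(a) $\Lambda=N\kappa^3$.

(b) $40\le d\le N/2$, $k=\lfloor d/40\rfloor$ hubs cover at rate $p_0$, and

$$\Lambda=\min\Big\{\frac Nd,\ \max\big\{Np_0^6,\ \min\{Np_0^5,Ndp_0^8\},\ Nd^2p_0^{12}\big\}\Big\}.$$

*Proof.* (a) Take $g=\lfloor N/8\rfloor$ groups, each with one hub and body nodes $a_1,\dots,a_6$. The body is either the cycle $a_1\cdots a_6$ or the triangles $a_1a_2a_3$ and $a_4a_5a_6$. Degrees are at most seven, and the triangle counts differ by two.

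The observation lists the seven codewords. It also gives the type, unless $c(a_i)=c(a_{i+3})$ for $i=1,2,3$. In that event, the cells $\{a_i,a_{i+3}\}$ give the same equitable quotient under both types. By Lemma 2.2(i), Lemma A.7 applies with $\omega=\kappa^3$.

(b) Let $\sigma_0,\sigma_1$ be the multisets on the two sides of an exchange in (1). A group of type $i$ has $k$ hubs. Its body is a disjoint union of $k$ cycles of each length $3,4,5,6$, together with one further cycle for each entry of $\sigma_i$.

Both bodies have the same size, at most $18k+12$. Since $19k+13\le d$, the degree bound holds, and $g=\lfloor N/d\rfloor$ groups fit together with their path nodes. Both types have equally many triangles through hubs, and different numbers inside the body.

*The observation.* Call a body cycle *covered* if all its codewords lie in $c(Z)$. The observation consists of:

- the hub codewords;
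- the multiset of uncovered cycles, each with its codewords in cyclic order;
- the multiset of codewords on covered cycles.

The nodes on covered cycles all have signature $c(Z)$, induce a 2-regular graph, and have the same outside neighbors. Put them in one cell per group, and make all other nodes singletons. This partition is equitable, and its quotient is determined by the observations and the path codewords. Lemma 2.2(i) gives condition 1 of Lemma A.7.

*The common mass.* Condition on hub codewords with $p\ge p_0$. Let $U_\ell$ be the number of uncovered $\ell$-cycles. These four numbers are independent. Given them, the rest of the observation has the same law under both types. Indeed, the uncovered cycles are independent samples conditioned on being uncovered. The remaining nodes are equally many under both types, and their codewords are independent samples conditioned to lie in $c(Z)$.

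Let $\ell$ occur $m\le4$ times in $\sigma_i$, and put $\pi=p^\ell$. For $0\le a\le\min\{k,2k\pi\}$, under type $i$,

$$\begin{aligned}\Pr[U_\ell=k-a]&=\binom{k+m}{a+m}\pi^{a+m}(1-\pi)^{k-a}\\
&=\Pr[\mathrm{Bin}(k,\pi)=a]\prod_{r=1}^m\frac{(k+r)\pi}{a+r}\\
&\ge\Pr[\mathrm{Bin}(k,\pi)=a]\left(\frac{\min\{1,k\pi\}}6\right)^m.\end{aligned}$$

By Markov's inequality, these values of $a$ carry at least half the mass of $\mathrm{Bin}(k,\pi)$. Multiply over $\ell$ and average over the hub codewords. The two laws then dominate a common measure of mass

$$\omega=\Omega\Big(\min_{i=0,1}\ \prod_{\ell\in\sigma_i}\min\{1,kp_0^\ell\}\Big).$$

For the three exchanges, the expression in parentheses equals, respectively,

$$\min\{1,kp_0^6\},\qquad\min\{1,kp_0^5,k^2p_0^8\},\qquad\min\{1,k^3p_0^{12}\}.$$

Choose the best exchange and apply Lemma A.7, with $g=\Theta(N/d)$ and $k=\Theta(d)$. ∎

For $j$-hash signatures, $\kappa\ge n^{-j}$. Also, any number $k\ge1$ of hubs covers at rate

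$$p_0=\big(\min\{1,k/n\}/4\big)^j. \tag{6}$$

To see this, put $m=\min\{k,n\}$. The number of positions occupied by the first draws of the hubs is at most $m$ and has mean at least $(1-1/e)m$. It is therefore at least $m/4$ with probability at least $(3/4-1/e)/(3/4)>1/2$.

*Proof of Theorem 3.1(b).* By passing to subsequences, we may treat two cases separately.

If $d\le\theta^{1/j}$, then $d\le\theta\le N^{1/4}$, and (2) gives $\theta=N^{1/6}$. Hence $n=o(N^{1/(3j)})$ and $N\kappa^3\to\infty$. Apply Lemma A.8(a).

Otherwise $d\to\infty$ and $n=o(d\theta^{1/j})$. By (6), $p_0\theta\to\infty$. Equation (2) and $d=o(N)$ then give $\Lambda\to\infty$ in Lemma A.8(b). ∎

*Proof of Theorem 3.2(b).* Let $k=\lfloor d/3\rfloor\ge2$ and $g=\lfloor N/(d+1)\rfloor$. Each group has $k$ hubs, and its body is a matching $a_1b_1,\dots,a_kb_k$. All degrees are at most $d$.

Call two matching edges $a_ib_i$ and $a_lb_l$ *confused* if either

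- $c(a_i)=c(a_l)$ and $c(b_i)=c(b_l)$, or
- all four codewords lie in $c(Z)$.

Swapping two confused edges is an automorphism that preserves every signature. So $b_i$ and $b_l$ have the same signature and the same state in every model. The edge $(a_i,b_i)$ and the non-edge $(a_i,b_l)$ therefore receive the same output.

By the birthday bound, a group has a confused pair of the first kind with probability $\Omega(\min\{1,k^2n^{-2j}\})$. Looking for a covered edge in each half of the matching gives the second kind with probability $\Omega(\min\{1,k^2p_0^4\})$, with $p_0$ as in (6). The groups are independent. The probability that there is no confused pair is thus at most

$$\exp\Big(-\Omega\big(\min\{N/d,\ Nd\max\{n^{-2j},p_0^4\}\}\big)\Big).$$

This tends to zero when $n=o(n_{\rm all})$ and $d=o(N)$. ∎

**Remark A.9 (multi-hop signatures).** The lower bounds also hold if each node receives signatures, of any length, of its balls of radius at least two. Here a ball includes its center. In our graphs, each such ball contains a body entirely or misses it. The balls do not depend on the types, and all nodes of a body have the same balls. In each observation, record every node's additional hash values along with its codeword. The events, equitable partitions and automorphisms above are unchanged.

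### A.6 Arbitrary OR-Signatures

*Proof of Theorem 3.3.* (a) Put each position in $c(w)$ independently with probability $1/d$. If $w\notin\mathcal N(v)$, a given position lies in $c(w)\setminus s_v$ with probability at least $(1/d)(1-1/d)^d\ge1/(4d)$. Hence

$$\Pr[c(w)\subseteq s_v]\le e^{-n/(4d)}\le N^{-3}.$$

With probability at least $1-1/N$, equal signatures therefore imply equal neighborhoods. By (F2), no cells are mixed. The quotient determines the graph, and every cell-preserving permutation is an automorphism. Lemma 2.2(ii) finishes the proof.

(b) Again we may assume $d=o(N)$ and treat two cases separately. If $d<40$, then $\kappa\ge2^{-n}=N^{-o(1)}$, and Lemma A.8(a) applies.

Otherwise put $k=\lfloor d/40\rfloor$ and $p_0=2^{-(n+1)/k}=N^{-o(1)}$. For every $S\subseteq[n]$ and every set $Z$ of $k$ hubs,

$$\Pr[c(Z)=S]\le\Pr[c(w)\subseteq S]^k.$$

Sum over the at most $2^n$ sets $S$ with $\Pr[c(w)\subseteq S]<p_0$. This gives $\Pr[p<p_0]\le2^np_0^k=1/2$, so $k$ hubs cover at rate $p_0$. Since $Np_0^6\to\infty$, Lemma A.8(b) applies with $\Lambda\to\infty$. ∎

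## B Limitations

**Worst-Case and Exact Guarantees.** The lower bounds concern exact tasks on worst-case graphs. They do not rule out good rankings or approximate counts from much shorter signatures. Theorem 3.2(b) assumes, as in [1], that the predictor is not told whether the queried pair is an edge.

**Network Size.** The upper bounds use $2N+1$ layers, a known number of nodes, and unrestricted width. They say nothing about efficient training.

**Hashing.** We assume fully random hashing. We do not claim the same thresholds for every pairwise independent family, or for codewords chosen jointly or after inspecting the graph.
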